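# Order selection for regression-based hidden Markov models with an underspecified bound: stable failure and a sharp look-ahead threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized likelihood estimators of the order of a regression-based hidden Markov model (RHMM) require an upper bound on that order. When no bound is known, one may raise it until the estimate stops changing. We study how far such a search must look ahead when each subject has a fixed number $T\ge2$ of visits. Responses are unit-variance normal or Poisson, and any covariates besides the intercept are bounded, continuous and i.i.d. If the initial distribution is a free parameter, then $T$ additional states always improve an underfitted model, whereas $T-1$ need not. If the chain is stationary, no fixed number of additional states suffices, even with two visits. Both failures occur on nonempty open sets of true parameters with positive transition probabilities and distinct coefficients, so no genericity assumption removes them. On these sets, the maximized likelihoods coincide exactly in large samples, and the double penalized estimator with standard tuning repeats the same wrong order. Local splitting of the fitted states gives no improvement, however many states are added. The examples have many states and weak signals.

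*Keywords:* Group-Sort-Fuse procedure, hidden Markov model, longitudinal data, nonnegative polynomial, order selection.

*MSC:* Primary 62M05, Secondary 62F12.

## 1. Introduction

Hidden Markov models (HMMs) describe longitudinal responses through an unobserved chain whose number of states, the order, is rarely known. Chen and Khalili [4] estimated the order of a mixture by fitting too many components and fusing nearby ones. Hung et al. [7] carried this idea to Gaussian HMMs, and Manole and Khalili [14] extended it to multidimensional parameters through the Group-Sort-Fuse procedure. Lin and Song [12] developed the corresponding double penalized estimator for RHMMs; see also Dupont et al. [5].

The theory of these methods assumes that the fitted order $K$ is at least the true order $K_0$. So do the recent recovery bounds of Pham et al. [15] for trajectories of fixed length. A global search over all orders can dispense with a bound [3], but a sequential search is much cheaper. Lin and Song [12, Section 3.2] argue that no states fuse when $K<K_0$, and therefore recommend raising $K$ until the estimate stabilizes.

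For mixtures, sequential searches have a firm basis. Leroux [11] showed that one more component strictly improves an underfitted mixture, and stopping rules of this type were studied in [2, 8]. For HMMs, one might hope that the same holds at least for almost every true parameter.

In this study, we show that it does not, for normal and Poisson RHMMs with $T\ge2$ visits under the conditions in Appendix A. With a free initial distribution, the required look-ahead is exactly $T$ states. With a stationary chain, every fixed look-ahead fails. The lower bounds hold on open sets of true parameters. We are not aware of earlier examples that are stable in this sense, or of a sharp threshold in terms of $T$.

The proofs borrow several known tools:

- the gradient function of Lindsay [13];
- the reduction of weak-signal likelihoods to moments, as in Katsevich and Bandeira [10];
- limits of function spaces through their lowest-order terms [1];
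- the normalization by coboundaries used for optimal periodic orbits [18].

The main new ingredient is a polynomial obtained by perturbing a sum of squares, in the spirit of Hilbert's construction [16].

Section 2 gives the model and the results. Section 3 presents the construction, and Section 4 discusses its limitations. Conditions and proofs are in the Appendices.

## 2. Regression-based Hidden Markov Model

### *2.1. Model Description*

Each of $n$ independent subjects has a hidden chain $S_1,\dots,S_T$ on $\{1,\dots,K\}$, with initial distribution $\pi$ and transition matrix $P$. Given the states and covariates, the responses $y_t$ are independent, unit-variance normal or Poisson, with canonical parameters $x_t^\top\beta_{S_t}$. Here $\beta_k\in\Omega\subset\mathbb R^{q+1}$, and $T$ is fixed as $n\to\infty$.

For a coefficient path $b=(b_1,\dots,b_T)\in\Omega^T$, let $f(y\mid x,b)$ be the product density. The parameter $\Psi=(\pi,P,\beta)$ determines the mixing measure $G$, which is the law of $(\beta_{S_1},\dots,\beta_{S_T})$, and the density
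$$F_G(y\mid x)=\int f(y\mid x,b)\,dG(b).$$

We consider two versions. In the *stationary* version, $\pi P=\pi$, as in the model description of [12]. In the *free* version, $\pi$ is unrestricted, as in the algorithm of [12].

In either version, $\mathcal G_K$ denotes the set of mixing measures of $K$-state models. Zero probabilities and repeated coefficients are allowed in a fit, so these sets are nested and compact. The true parameter, with $K_0$ states and mixing measure $G_0$, is called *regular* if $\pi$ and $P$ are positive and the $\beta_k$ are distinct interior points of $\Omega$. Openness refers to the coordinates $(\pi,P,\beta)$ in the free version and $(P,\beta)$ in the stationary version.

### *2.2. Order Selection with an Underspecified Bound*

Let $\ell_n$ be the log-likelihood. The estimator of [12] maximizes
$$\tilde\ell_n(\Psi)=\ell_n(\Psi)+C_K\sum_{k=1}^K\log\pi_k-n\sum_{k=1}^{K-1}p_{\lambda_n}\big(\|\beta_{(k+1)}-\beta_{(k)}\|\big),\tag{1}$$
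where $C_K>0$. The coefficients are listed in nearest-neighbour order, so equal vectors are consecutive. The SCAD penalty $p_\lambda$, with parameter $a>2$, satisfies
$$p_\lambda(t)\ge\lambda t/2\quad(t\le a\lambda),\qquad p_\lambda(t)=\bar p_\lambda:=(a+1)\lambda^2/2\quad(t\ge a\lambda).$$
The estimate $\hat K_n(K)$ is the number of distinct coefficient vectors in a global maximizer of (1).

Define
$$D_K=\min_{G\in\mathcal G_K}E_0\log\frac{F_{G_0}}{F_G},\qquad \ell_{n,K}=\max_{G\in\mathcal G_K}\ell_n(G).$$
The likelihood search with look-ahead $L$ and threshold $a_n\ge0$ returns
$$\tilde K_n(L)=\min\{K:\ell_{n,K+L}-\ell_{n,K}\le a_n\}.$$

### *2.3. Asymptotic Properties of Sequential Selection*

The upper bound is a direct adaptation of Leroux's argument.

**Theorem 1.** *Assume $A_1$–$A_3$ of Appendix A and a regular true parameter. In the free version, $D_{K+T}<D_K$ for every $K<K_0$.*

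Our main result is the lower bound.

**Theorem 2.** *Assume $A_1$–$A_3$ and $T\ge2$. Let $L=T-1$ in the free version, and let $L\ge1$ be arbitrary in the stationary version. There is an integer $K_1$ such that, for every sufficiently large $K_0$, the following statements hold on a nonempty open set of regular $K_0$-state parameters.*

*(1) $D_{K_1}=D_{K_1+1}=\dots=D_{K_1+L}>0$.*

*(2) Almost surely, $\ell_{n,K_1}=\ell_{n,K_1+1}=\dots=\ell_{n,K_1+L}$ for all large $n$.*

*(3) Let $\lambda_n$ be deterministic, with $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$. Almost surely, for all large $n$ and all $K_1\le K\le K_1+L$, the criterion (1) has a maximizer, and every maximizer gives $\hat K_n(K)=K_1$.*

*(4) There are a $K_1$-state fit attaining $D_{K_1}$ and a neighbourhood of its set of coefficient vectors such that no model of any order, with all coefficient vectors in that neighbourhood, has smaller divergence.*

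**Corollary 1.** *Assume $A_1$–$A_3$, $T\ge2$, $a_n/n\to0$ and $a_n/\sqrt n\to\infty$. In the free version, $\tilde K_n(L)$ is consistent at every regular parameter if $L\ge T$, and is inconsistent on a nonempty open set if $L<T$. In the stationary version, it is inconsistent on a nonempty open set for every fixed $L$.*

**Remark 1.** Part (3) covers the tuning $\lambda_n=cn^{-1/4}\log n$ of [12]. A search that starts from $K\le K_1$, raises $K$ by one, and stops when $\hat K_n(K)$ repeats eventually returns at most $K_1<K_0$. Thus this stopping rule cannot replace the assumption $K\ge K_0$, even for generic parameters.

**Remark 2.** Part (4) also applies to component splitting in ordinary mixtures, as studied in [6]. Take the free version with $q=0$. The best fit constructed below has $K_1/T$ atoms, and every mixing measure with that many atoms belongs to $\mathcal G_{K_1}$. Hence, in every dimension $T\ge2$, some finite normal location mixture has a best underfitted approximation that no local splitting improves.

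This cannot happen in dimension one for a best fit $G$ with $K$ distinct interior atoms. The difference $F_{G_0}-F_G$ has at most $2K$ sign changes. By the variation-diminishing property of the exponential kernel [9], the gradient function defined below has at most $2K$ zeros, counted with multiplicity. The atoms account for all of them. The function is positive somewhere, so it has positive curvature at every atom, and splitting any atom helps.

## 3. Construction

For a law $\mathbb P$ of $(x,y)$, the gradient function at $G$ is
$$d(b)=\mathbb P\big[f(y\mid x,b)/F_G\big]-1.$$
Since $\log t\le t-1$,
$$\mathbb P\log F_{G'}-\mathbb P\log F_G\le\int d\,dG'.\tag{2}$$
We construct a true law for which the right side is nonpositive at all competitive models $G'$ with at most $K_1+L$ states.

A finitely supported nonnegative measure on paths is called *admissible*. In the stationary version, we also require that its marginals on the first and last $T-1$ entries agree. A function is *null* if it integrates to zero against every admissible measure. A function *vanishes doubly* at a point if its value and gradient are zero there.

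### *3.1. A Polynomial with a Shallow Negative Region*

**Lemma 1.** *Given $T\ge2$ and $L$, there are an even integer $m$, finite sets $Z\subset X\subset\mathbb R^T$, polynomials $N_\tau$ of degree $m$, and finite sets $Z_\tau$ with the following properties. The polynomials and the points of $Z_\tau$ depend continuously on small $\tau\ge0$, and $Z_0=Z$.*

*(i) $N_0$ is nonnegative and has zero set $X$. Its leading form and its Hessians on $X$ are positive definite.*

*(ii) $N_\tau$ vanishes doubly on $Z_\tau$. For $\tau>0$, no nonzero nonnegative polynomial of degree at most $m$ vanishes on $Z_\tau$.*

*(iii) In the free version, the $T|X|$ coordinates of the points of $X$ are distinct.*

*(iv) In the stationary version, the first coordinates of the points of $X$ are distinct. There is a linear map $M$ of finite order, with $(M\xi)_t=\xi_{t+1}$ for $t<T$, that permutes $X$ and each $Z_\tau$. Every orbit in $X$ has more than $L$ points.*

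In the free version, we let $M$ be the identity.

### *3.2. A Criterion for Optimality*

Write $b=\varepsilon v$ for a small $\varepsilon>0$, and regard mixing measures as measures on the rescaled paths $v$. Identify $\xi\in X$ with the path of *nominal vectors* $(\xi_t,0,\dots,0)$.

The set $Z$ defines a $K_1$-state *skeleton* with deterministic transitions.

- In the free version, each $z\in Z$ has its own path of $T$ states, so $K_1=T|Z|$.
- In the stationary version, the states are the points $z\in Z$, with transitions $z\mapsto Mz$ and nominal vectors $(z_1,0,\dots,0)$. Thus $K_1=|Z|$.

The skeleton parameter $\psi$ consists of the rescaled coefficient vectors and the positive probabilities of the paths or cycles. Let $G_\psi$ be its mixing measure and $Z_\psi$ the support. A function $g$ is *critical at $\psi$* if $\psi'\mapsto\int g\,dG_{\psi'}$ vanishes doubly at $\psi$.

Put
$$\bar N(v)=E\,N_0(x_1^\top v_1,\dots,x_T^\top v_T).$$
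By $A_2$ and Lemma 1(i), $\bar N$ is nonnegative and coercive. It vanishes exactly on $X$, where its Hessians are positive definite.

Let $B(\xi)$ be the product of the open balls of radius $r$ about the nominal vectors of $\xi$. Fix $r$ so small that the closed balls about distinct nominal vectors are disjoint and $\bar N$ is uniformly convex on each $B(\xi)$. Set
$$B^*=\bigcup_{\xi\in X\setminus Z}B(\xi),\qquad O=\Big(\bigcup_{\xi\in X}B(\xi)\Big)^c,\qquad 2c_0=\inf_O\bar N>0.$$
Call $G$ *anchored* if $G(B(z))>0$ for every $z\in Z$.

**Lemma 2.** *Let $L$ be as in Theorem 2. There are $\zeta\in(0,r)$ and $c>0$, independent of small $\varepsilon$, with the following property. Suppose that the coefficient vectors of $\psi$ are at distance less than $\zeta$ from their nominal values, that $g\in C^2((\Omega/\varepsilon)^T)$ is critical at $\psi$, and that*
$$\max_{\xi\in X}\|g+\bar N\|_{C^2(B(\xi))}<\zeta,\qquad \sup_O g<-c_0.\tag{3}$$
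*Then $g+g_0$ vanishes doubly on $Z_\psi$ for some null function $g_0$ with $\|g_0\|_{C^2}\le1$. Moreover,*
$$\int g\,dG\le-c\int\min\{1,\operatorname{dist}(v,Z_\psi)^2\}\,dG(v)\tag{4}$$
*for every anchored $G\in\mathcal G_{K_1+L}$, and for every admissible $G$ with $G(B^*)=0$.*

### *3.3. Realization as a Gradient Function*

Let $f_0(y)=f(y\mid x,0)$. Let $e_\mu$ be the likelihood ratio, relative to $f_0$, obtained by shifting the $T$ means by $\mu$. It equals $\exp(\mu^\top y-|\mu|^2/2)$ for normal responses and $\prod_t(1+\mu_t)^{y_t}e^{-\mu_t}$ for Poisson responses.

In both cases, $\mu\mapsto e_\mu$ is entire with values in $L^4(f_0)$, and $\int e_\mu e_{\mu'}f_0=\exp(\mu^\top\mu')$. Consequently,
$$e_\mu=\sum_\alpha\mu^\alpha h_\alpha,$$
where the $h_\alpha$ are nonzero and orthogonal in $L^2(f_0)$.

For a finite linear combination $\sigma$ of point masses and their first derivatives on $\mathbb R^T$, write $U_\varepsilon\sigma=\sigma[\xi\mapsto e_{\varepsilon\xi}]$. Let $G^*$ be uniform on $Z_\tau$. Let $\mathcal T$ be spanned by $G^*$ and its derivatives with respect to the probabilities and scalar state values of the skeleton. Finally, put
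$$\langle u,u'\rangle_\varepsilon=\int\frac{uu'}{U_\varepsilon G^*}\,f_0.$$

**Lemma 3.** *Fix a small $\tau>0$. For small $\varepsilon$, there is an admissible probability measure $G^+$ on $\mathbb R^T$, supported in a finite set independent of $\varepsilon$, with the following property. The residual $u$ of $U_\varepsilon G^+$ after orthogonal projection onto $U_\varepsilon\mathcal T$ satisfies*
$$\langle u,e_{\varepsilon\xi}\rangle_\varepsilon=\kappa_\varepsilon\{-N_\tau(\xi)+n_\varepsilon(\xi)+r_\varepsilon(\xi)\}.\tag{5}$$
*Here $\kappa_\varepsilon>0$ and $n_\varepsilon$ is a null polynomial. For each fixed $C$, the function $r_\varepsilon$ and its first two derivatives are $o(1)(1+|\xi|)^m$ as $\varepsilon\to0$, uniformly on $|\xi|\le C/\varepsilon$.*

The true models in Theorem 2 are small perturbations of $(1-\delta)G^*+\delta G^+$.

## 4. Discussion

Stabilization of the estimated order does not certify that the bound is large enough. A valid check is to compare a $K$-state fit with a $(K+T)$-state fit whose initial distribution is free. The proof of Theorem 1 shows that this comparison also detects underfitting by a stationary model.

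The results have several limitations. The examples have weak signals, and we give no lower bound on the size of the open sets. The order $K_1$ is large: for $T=2$ in the stationary version, the construction gives $K_1=60$ for $L\le9$, and $K_1=O(L^2)$ in general. We have not settled whether a look-ahead that grows with $K$, such as doubling, suffices in the stationary version. Unknown dispersion parameters and data-driven choices of $\lambda_n$ are not covered.

## Appendix A: Regularity Conditions

$A_1$. Given the canonical parameter $\theta$, the response is $N(\theta,1)$ or Poisson with mean $e^\theta$.

$A_2$. The covariate vectors are bounded, i.i.d. over subjects and visits, and independent of the states. Their first entry is 1. If $q\ge1$, the other $q$ entries have a joint density.

$A_3$. The set $\Omega$ is compact and convex, and has the origin in its interior.

These conditions have two consequences that we use throughout.

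First, $F_G$ determines a finitely supported $G$. For almost every $x$, the map $b\mapsto(x_t^\top b_t)_t$ is injective on a given finite set, and distinct exponential functions of $y$ are linearly independent. In particular, a regular true parameter has $D_K>0$ for $K<K_0$.

Second, $f/f_0$, $f_0/f$ and the $b$-derivatives of $f/f_0$ of any fixed order are bounded by $Ce^{C|y|}$. This bound has finite moments, uniformly over all models. It justifies differentiation under the integral sign and the uniform laws of large numbers used below [17, Example 19.8].

## Appendix B: Proof of Lemmas

**Proof of Lemma 1.** Choose $j\ge4$ with $4j-6>\max(T,L)$, and put $m=4j$. We first construct blocks of dimensions two and three.

*Step 1: the blocks.* Use polar coordinates $(\sqrt u,\varphi)$ in the first two variables. In dimension three, let $s$ be the square of the third variable. Write $\omega=u$ or $\omega=(u,s)$, and set
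$$A(u)=\prod_{i=1}^j(u-i),\qquad B(s)=\prod_{i=1}^3(s-i)\prod_{i=4}^j(s-i-j).$$
Define $k$, $\Phi_0$ and $Q$ as follows.

| Dimension | $k$ | $\Phi_0$ | $Q$ |
|---|---|---|---|
| 2 | $2j-3$ | $A(u)^2$ | $(u-1)(u-2)(u-3)$ |
| 3 | $2j-1$ | $A(u)^2+B(s)^2$ | $u-s$ |

Let $\Lambda$ be the zero set of $\Phi_0$, and let $J=u^kQ$. On $\Lambda$, the polynomial $J$ vanishes exactly at the three points $\omega_i=i$ or $\omega_i=(i,i)$, $i=1,2,3$. Put
$$H_i=\nabla^2\Phi_0(\omega_i),\qquad w_i=H_i^{-1}\nabla J(\omega_i),\qquad \gamma_i=w_i^\top\nabla J(\omega_i)>0.$$

Values on $\Lambda$ and gradients at $\omega_1,\omega_2,\omega_3$ can be interpolated linearly by polynomials of degree at most $2j$. In dimension two, this is Hermite interpolation. In dimension three, interpolate the values on the grid, and correct the gradients by $A(u)g_1(u)+B(s)g_2(s)$ with quadratic $g_1,g_2$.

For small $\eta>0$, let $R$ interpolate the data
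$$R(\omega)=\eta\rho_\omega\quad(\omega\in\Lambda,\ J(\omega)\ne0),\qquad R(\omega_i)=\eta^2\rho_i,\qquad \nabla R(\omega_i)=\eta\rho_i'\nabla J(\omega_i).$$
Its coefficients are $O(\eta)$. Set $\Phi_\pm=\Phi_0+R\pm\eta J$. Both polynomials are strictly convex near each point of $\Lambda$.

Near a point with $J(\omega)\ne0$, their minima are $\eta\{\rho_\omega\pm J(\omega)\}+O(\eta^2)$. Near $\omega_i$,
$$\eta^{-2}\Phi_\pm(\omega_i+\eta w)=\tfrac12w^\top H_iw+\rho_i+(\rho_i'\pm1)\nabla J(\omega_i)^\top w+O(\eta),$$
so their minima are $\eta^2\{\rho_i-(\rho_i'\pm1)^2\gamma_i/2\}+O(\eta^3)$.

Consider the smaller minimum at each point of the first kind, divided by $\eta$, and both minima at each $\omega_i$, divided by $\eta^2$. These quantities are smooth in $(\eta,\rho,\rho')$, including at $\eta=0$. There they vanish, with nonsingular Jacobian in $(\rho,\rho')$, when
$$\rho_\omega=|J(\omega)|,\qquad \rho_i=\gamma_i/2,\qquad \rho_i'=0.$$
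By the implicit function theorem, we can make all these minima zero except that of $\Phi_-$ near $\omega_3$, which we set to $-\eta^2\tau$.

Define the polynomial
$$N_\tau=\Phi_0+R+\eta J\cos2k\varphi=\Phi_+\cos^2k\varphi+\Phi_-\sin^2k\varphi.$$
It has degree $m$, and its leading form is positive definite for small $\eta$.

Take $\tau=0$. Away from $\Lambda$ we have $\Phi_0\ge c(1+|\omega|)^{2j}$, so $\Phi_\pm\ge0$ everywhere. Their zeros near $\omega_i$ are
$$\omega_i^\pm=\omega_i\mp\eta w_i+O(\eta^2),$$
and they have no common zero. Hence $N_0\ge0$. Its zeros lie over those of $\Phi_\pm$ at the angles with $\cos2k\varphi=\pm1$. In the coordinates $(\omega,\varphi)$, its Hessian there is $\operatorname{diag}(\nabla^2\Phi_\pm,2k^2\Phi_\mp)$, which is positive definite.

Let $X$ be this zero set. Obtain $Z$ by deleting the points over $\omega_3^-$, and let $Z_\tau$ be the continuation of $Z$ as double zeros of $N_\tau$.

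*Step 2: the set $Z$ determines $N_0$ among invariant polynomials.* Consider the group generated by $\varphi\mapsto\varphi+\pi/k$, by $\varphi\mapsto-\varphi$, and by the sign change of the third variable. Since $4k>m$, its invariant polynomials of degree at most $m$ have the form
$$\tilde\Phi+\eta\tilde J\cos2k\varphi,\qquad \tilde J=u^k\tilde Q,\qquad \deg\tilde\Phi\le2j,\quad \deg\tilde Q\le2j-k.$$
We claim that, for small $\eta$, any such polynomial vanishing doubly on $Z$ is a multiple of $N_0$.

Otherwise, take counterexamples along a sequence $\eta\to0$. Subtract a multiple of $N_0$ to remove the term $u^{2j}$ from $\tilde\Phi$. Normalize $(\tilde\Phi,\tilde Q)$ and pass to a nonzero limit $(\bar\Phi,\bar Q)$, with $\bar J=u^k\bar Q$. Every point of $\Lambda$ is a limit of retained zeros, so $\bar\Phi$ vanishes doubly on $\Lambda$.

For $i=1,2$, the polynomial $\tilde\Phi\pm\eta\tilde J$ vanishes doubly at $\omega_i^\pm$. Subtract the two value equations, subtract the two gradient equations, and divide by $\eta$. In the limit,
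$$\bar J(\omega_i)=0,\qquad \nabla^2\bar\Phi(\omega_i)\,w_i=\nabla\bar J(\omega_i).\tag{6}$$

In dimension two, $\bar\Phi$ is a multiple of $A^2$ without leading term, so it is zero. By (6), the cubic $\bar Q$ has two double zeros, so it is also zero. This is a contradiction.

In dimension three, expand $\bar\Phi=\sum r_{il}A^iB^l$, where each $r_{il}$ has degree less than $j$ in each variable. Double vanishing on the grid gives $r_{00}=r_{10}=r_{01}=0$. The degree bound then gives
$$\bar\Phi=(A,B)\,\Sigma\,(A,B)^\top$$
for a constant symmetric matrix $\Sigma$ with $\Sigma_{11}=0$. By (6), the affine function $\bar Q$ equals $cQ$ for some $c$, and
$$(\Sigma-cI)\big(1/A'(i),\,-1/B'(i)\big)^\top=0,\qquad i=1,2.$$
These two vectors are independent, because
$$B'(i)/A'(i)=\prod_{l=4}^j\frac{l+j-i}{l-i}$$
is different for $i=1$ and $i=2$. Thus $\Sigma=cI$. Since $\Sigma_{11}=0$, we get $c=0$, which is again a contradiction.

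Fix a small $\eta$. The dimension of a kernel cannot increase under a small perturbation. Hence the invariant polynomials of degree at most $m$ that vanish doubly on $Z_\tau$ are multiples of $N_\tau$.

For $\tau>0$, the polynomial $N_\tau$ takes both signs. A nonzero nonnegative polynomial of degree at most $m$ vanishing on $Z_\tau$ would have a nonzero nonnegative group average, vanishing doubly there. This is impossible, which proves (i) and (ii) for the blocks.

*Step 3: general $T$.* Split $\mathbb R^T$ into planes and at most one three-dimensional block. Add the block polynomials, and take Cartesian products of the sets $X$ and of the sets $Z_\tau$. Property (i) is immediate. Property (ii) follows by applying the block result to one block at a time, with the other variables fixed.

Both properties are preserved by linear changes of coordinates. The points of $X$ are nonzero, so generic linear coordinates give (iii).

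For (iv), let $M$ rotate the $i$th planar block by $2\pi i/(4j-6)$. On the three-dimensional block, let it rotate by $2\pi/(4j-2)$ and change the sign of the third variable. The eigenvalues of $M$ are distinct, and every orbit in $X$ has at least $4j-6$ points. For a generic linear functional $\phi$, the functionals $\phi,\phi M,\dots,\phi M^{T-1}$ form a basis, and $\phi$ is injective on $X$. Use these functionals as coordinates. □

**Proof of Lemma 2.** In the free version, criticality means that $g$ vanishes doubly on $Z_\psi$, and we take $g_0=0$.

In the stationary version, let $S$ be the successor map on $Z_\psi$. Write $v^-=(v_1,\dots,v_{T-1})$ and $v^+=(v_2,\dots,v_T)$. Criticality says that $g$ sums to zero over each cycle and that
$$\sum_{l=0}^{T-1}\nabla_{T-l}\,g(S^lz)=0,\qquad z\in Z_\psi.\tag{7}$$

We take $g_0(v)=\Gamma(v^-)-\Gamma(v^+)$, which is null for every $\Gamma$. Because the cycle sums vanish, we can assign values satisfying
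$$\Gamma((Sz)^-)=\Gamma(z^-)+g(z),$$
starting from zero at one point of each cycle. Assign the gradients
$$\nabla_t\Gamma(z^-)=-\sum_{l=0}^{t-1}\nabla_{t-l}\,g(S^lz),\qquad 1\le t<T.$$
Together with (7), these equations make $\tilde g=g+g_0$ vanish doubly on $Z_\psi$. By (3), the assigned data are $O(\zeta)$. The points $z^-$ are uniformly separated, so bump functions realize the data with $\|\Gamma\|_{C^2}=O(\zeta)$.

In either version, for small $\zeta$,
$$\tilde g\le-c\operatorname{dist}(\cdot,Z_\psi)^2\ \text{ on }\bigcup_{z\in Z}B(z),\qquad \tilde g\le C\zeta\ \text{ on }B^*,\qquad \tilde g\le-c_0/2\ \text{ on }O.$$
Since $\int g\,dG=\int\tilde g\,dG$, inequality (4) follows for small $\zeta$ once we show
$$G(B^*)\le m'G(O),\tag{8}$$
where $m'$ is the order of $M$. This is trivial if $G(B^*)=0$.

Let $G\in\mathcal G_{K_1+L}$ be anchored. Each of the $K_1$ nominal balls of the skeleton contains the coefficient vector of a state. At most $L$ states remain for all the other balls.

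In the free version, a path in $B^*$ needs $T>L$ such states. Hence $G(B^*)=0$.

In the stationary version, each orbit in $X\setminus Z$ has more than $L$ points. It therefore contains a point $\xi$ with $G(B(\xi))=0$. Extend the chain in time, and let $W_1,W_2,\dots$ be its successive coefficient windows of length $T$. Each has law $G$.

If $W_t\in B(\xi)$, then $W_{t+1}\in B(M\xi)\cup O$, because the points of $X$ have distinct first coordinates. Consequently, $W_1\in B^*$ almost surely forces one of $W_2,\dots,W_{m'}$ into $O$. A union bound gives (8). □

**Proof of Lemma 3.** Write $N=N_\tau$. Moment vectors below include all degrees up to $m$. Let $\mathcal V$ be the span of the moment vectors of admissible measures. Its annihilator consists of the null polynomials of degree at most $m$. Choose admissible $\nu_1,\dots,\nu_p$ whose moment vectors form a basis of $\mathcal V$, and let $\mathcal L$ be their span.

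*Step 1: room for signed perturbations.* The moment vector of $G^*$ lies in the interior of the cone generated by point masses. Otherwise, a supporting hyperplane would give a nonzero nonnegative polynomial vanishing on $Z_\tau$, contrary to Lemma 1(ii).

Thus some finitely supported nonnegative measure has the same moment vector as $G^*$ and dominates a positive multiple of $\sum_i\nu_i$. Average it over the powers of $M$, and call the result $G'$. Then $G'$ is admissible and keeps both properties. In particular, $G'+\sigma$ is admissible for all small $\sigma\in\mathcal L$.

*Step 2: choice of perturbation.* For a nonzero $\sigma$, let $o(\sigma)$ be the lowest degree of a nonzero moment, now allowing all degrees. Put
$$\operatorname{in}(\sigma)=\sum_{|\alpha|=o(\sigma)}\sigma[\xi^\alpha]\,h_\alpha.$$
Then $\varepsilon^{-o(\sigma)}U_\varepsilon\sigma\to\operatorname{in}(\sigma)$ in $L^4(f_0)$. Also, $1/U_\varepsilon G^*\to1$ in $L^2(f_0)$, so
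$$\Big|\langle u,u'\rangle_\varepsilon-\int uu'f_0\Big|\le o(1)\|u\|_4\|u'\|_4.\tag{9}$$

Let $\mathcal V_0$ be the subspace of $\mathcal V$ that annihilates $N$. It contains the moment vectors of $\mathcal T$, since $N$ vanishes doubly on $Z_\tau$. Choose a subspace $\mathcal L'\subset\mathcal L$ whose moment vectors form a complement to them in $\mathcal V_0$. Set $\mathcal W=\mathcal T\oplus\mathcal L'$.

Point masses on constant paths are admissible, and $N(t,\dots,t)$ has degree $m$. Hence $N$ is not the sum of a null polynomial and a polynomial of lower degree. It follows that $N$ defines a nonzero functional on the elements of $\mathcal L$ whose moments below degree $m$ vanish.

Choose $H^*$ in that subspace with $H^*[N]<0$, and with $u_0=\operatorname{in}(H^*)$ orthogonal in $L^2(f_0)$ to the initial forms of the kernel of this functional. Scale $H^*$ to be small, and put
$$H=G'-G^*+H^*.$$
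Then $\operatorname{in}(H)=u_0$. Moreover, $u_0$ is orthogonal to $\operatorname{in}(\sigma)$ for every nonzero $\sigma\in\mathcal W$. This follows from the choice of $H^*$ if $o(\sigma)=m$, and from orthogonality of the $h_\alpha$ otherwise.

*Step 3: projection.* Choose a basis $(\sigma_i)$ of $\mathcal W$ adapted to the filtration by $o(\cdot)$, so that its initial forms are linearly independent. Let $U_\varepsilon\sigma_\varepsilon$ be the projection of $U_\varepsilon H$ onto $U_\varepsilon\mathcal W$.

By (9), the Gram matrix of the vectors $\varepsilon^{-o(\sigma_i)}U_\varepsilon\sigma_i$ has a nonsingular limit. Their inner products with $\varepsilon^{-m}U_\varepsilon H$ tend to zero. Therefore
$$\sigma_\varepsilon=\sum_ic_{i,\varepsilon}\,\varepsilon^{m-o(\sigma_i)}\sigma_i\quad\text{with }c_{i,\varepsilon}\to0,$$
and
$$u_\varepsilon:=\varepsilon^{-m}U_\varepsilon(H-\sigma_\varepsilon)\to u_0\quad\text{in }L^4(f_0).$$

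Only terms with $o(\sigma_i)\le m$ contribute to the moment vector of $\sigma_\varepsilon$, so that vector tends to zero. Hence the $\mathcal L'$-component $\sigma_\varepsilon'$ of $\sigma_\varepsilon$ tends to zero. The measure $G'+H^*-\sigma_\varepsilon'$ is therefore admissible. Normalize it to obtain $G^+$. The residual of $U_\varepsilon G^+$ after projection onto $U_\varepsilon\mathcal T$ is a positive multiple of $u_\varepsilon$.

*Step 4: evaluation.* Choose a basis $(E_i)$ of the dual of the polynomials of degree at most $m$ as follows. Take $E_0=H/H[N]$, then elements of $\mathcal W$ whose moment vectors form a basis of $\mathcal V_0$, and then further finitely supported signed measures. Let $(\phi_i)$ be the dual basis of polynomials. The polynomial $\phi_0-N$ is null, and so are the $\phi_i$ of the last group.

We have
$$e_{\varepsilon\xi}=\sum_i\phi_i(\xi)\,U_\varepsilon E_i+R_\varepsilon(\xi),$$
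where $R_\varepsilon(\xi)$ involves only the $h_\alpha$ with $|\alpha|>m$. By Taylor's theorem, $R_\varepsilon$ and its first two derivatives have $L^4$ norm at most
$$C'\varepsilon^{m+1}(1+|\xi|)^{m+1}\le C''\varepsilon^m(1+|\xi|)^m\qquad(|\xi|\le C/\varepsilon).$$
They are orthogonal to $u_0$ in $L^2(f_0)$. By (9), their inner products with $u_\varepsilon$ are $o(\varepsilon^m)(1+|\xi|)^m$.

Finally, $u_\varepsilon$ is orthogonal to $U_\varepsilon\mathcal W$, and
$$\langle u_\varepsilon,U_\varepsilon E_0\rangle_\varepsilon=\varepsilon^m\langle u_\varepsilon,u_\varepsilon\rangle_\varepsilon/H[N].$$
The coefficient of $\varepsilon^m$ has a strictly negative limit. This proves (5). □

## Appendix C: Proof of Theorems

**Proof of Theorem 1.** Let $G$ attain $D_K$, and let $d$ be its gradient function under the true law. Since $F_G\ne F_{G_0}$,
$$\int d\,dG_0=E_x\int\frac{(F_{G_0}-F_G)^2}{F_G}>0.$$
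Choose $b$ with $d(b)>0$. Adding a separate path of $T$ states shows that $(1-t)G+t\delta_b\in\mathcal G_{K+T}$. The expected log-likelihood along this segment has derivative $d(b)>0$ at $t=0$. □

**Proof of Theorem 2.** We choose $\tau$, then $\varepsilon$, then $\delta$.

*Step 1: covariates.* Let $\mu(\theta)=\theta$ for normal responses and $\mu(\theta)=e^\theta-1$ for Poisson responses. Put
$$\xi_\varepsilon(x,v)=\big(\mu(\varepsilon x_t^\top v_t)/\varepsilon\big)_{t\le T},$$
so that $f(y\mid x,\varepsilon v)=f_0\,e_{\varepsilon\xi_\varepsilon(x,v)}$. For paths with zero slopes, $\xi_\varepsilon$ is an invertible coordinatewise map that does not depend on $x$. We use it to regard $G^*$ and $G^+$ as measures on coefficient paths. Then $G^*=G_{\psi_*}$ for a skeleton parameter $\psi_*$.

Define
$$g_\varepsilon(v)=E_x\big[(-N_\tau+r_\varepsilon)(\xi_\varepsilon(x,v))\big].$$
As $\varepsilon\to0$ and then $\tau\to0$, this function converges to $-\bar N$ in $C^2$ on compact sets. On the whole domain, $|\xi_\varepsilon(x,v)|\ge c\,|(x_t^\top v_t)_t|$. Lemmas 1 and 3 therefore give $g_\varepsilon(v)\le C-c'|v|^m$ once $\varepsilon$ is small, with constants independent of small $\tau$. We can thus fix $\tau$ and $\varepsilon$ so that $g_\varepsilon$ satisfies (3) and the coefficient vectors of $\psi_*$ are within $\zeta/2$ of their nominal values.

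The function $\bar n(v)=E_x\,n_\varepsilon(\xi_\varepsilon(x,v))$ is null. In the free version it is zero. In the stationary version, if $v$ has an admissible law, then $\xi_\varepsilon(x,v)$ has equal marginals on its first and last $T-1$ entries, by $A_2$. Rounding its coordinates to finer and finer grids shows that $n_\varepsilon$ has mean zero under this law.

*Step 2: the true law.* Let $\mathbb P_\delta$ be the law generated by $G_\delta=(1-\delta)G^*+\delta G^+$.

The Fisher information of the skeleton is nonsingular at $\psi_*$. Indeed, densities with distinct canonical parameters and their first derivatives are linearly independent, and $E\,x_tx_t^\top$ is positive definite. The implicit function theorem gives a strict local maximizer
$$\psi_\delta=\psi_*+\delta\dot\psi+O(\delta^2)$$
of $\mathbb P_\delta\log F_{G_\psi}$. Here $\dot\psi^\top\partial_\psi F_{G_\psi}$ is the projection of $F_{G^+}-F_{G^*}$ onto the tangent space, in the inner product with weight $1/F_{G^*}$.

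The residual of this projection is $f_0u$, with $u$ from Lemma 3. To see this, note that $F_{G^*}$ is orthogonal to every function with integral zero. Also, the inner product of $f_0u$ with a slope derivative equals a covariate mean times its inner product with the corresponding intercept derivative, and the latter is zero.

The gradient function at $G_{\psi_\delta}$ consequently satisfies
$$d(\varepsilon v)=E_x\int f(y\mid x,\varepsilon v)\,\frac{F_{G_\delta}-F_{G_{\psi_\delta}}}{F_{G_{\psi_\delta}}}=\delta\kappa_\varepsilon\{g_\varepsilon(v)+\bar n(v)\}+O(\delta^2)$$
in $C^2$. For small $\delta$, the function
$$g(v)=d(\varepsilon v)/(\delta\kappa_\varepsilon)-\bar n(v)\tag{10}$$
satisfies (3). It is critical at $\psi_\delta$ by the score equations.

The non-anchored elements of $\mathcal G_{K_1+L}$ form a compact set that excludes $G^*$. By identifiability and continuity, there is $c_1>0$ such that, for small $\delta$,
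$$\sup_{G\text{ not anchored}}\mathbb P\log F_G<\mathbb P\log F_{G_\psi}-c_1\tag{11}$$
holds with $(\mathbb P,\psi)=(\mathbb P_\delta,\psi_\delta)$. Fix such a $\delta$.

*Step 3: stability, and parts (1), (2) and (4).* Suppose that the $\mathbb P$-integrals of the following functions are uniformly close to their $\mathbb P_\delta$-integrals:

- the functions $\log(F_G/f_0)$, for $G\in\mathcal G_{K_1+L}$;
- the functions $f/F_{G_\psi}$ and their first two $b$-derivatives, for $b\in\Omega^T$ and $\psi$ near $\psi_\delta$.

Then $\mathbb P\log F_{G_\psi}$ has a local maximizer $\psi(\mathbb P)$ near $\psi_\delta$. The corresponding function (10) is critical there, and the strict inequalities (3) and (11) persist. By (2), (4) and (11), the $K_1$-state measure $G_{\psi(\mathbb P)}$ maximizes $\mathbb P\log F_G$ over all of $\mathcal G_{K_1+L}$.

This closeness holds for every true mixing measure in a small weak neighbourhood of $G_\delta$. By the uniform law of large numbers, it then also holds for the empirical law $\mathbb P_n$, almost surely for all large $n$.

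It remains to find regular parameters in this neighbourhood. The admissible measure $G_\delta$ is generated by a finite chain. In the free version, use a separate path for each support point. In the stationary version, use the support points $z$ as states, with coefficient $z_1$ and stationary law $G_\delta$. From $z$, move to a point $z'$ with $(z')^-=z^+$, with probability proportional to $G_\delta(z')$.

By duplicating states, we can give this chain any sufficiently large order $K_0>K_1+L$. Perturb its coefficients to make them distinct. In the free version, also perturb $\pi$ and $P$ to make them positive. In the stationary version, replace the matrix $(\pi_kP_{kl})$ by $((1-t)\pi_kP_{kl}+t/K_0^2)$ for small $t>0$. The result is a regular parameter, and a neighbourhood of it is the required open set.

Since $D_K>0$ for $K<K_0$, parts (1) and (2) follow. A model whose coefficient vectors all lie in the nominal balls of the skeleton has $G(B^*)=0$. Part (4) therefore follows from (2) and Lemma 2.

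*Step 4: a quadratic bound.* From now on, work on the almost sure event above, with $n$ large. Constants may depend on $\varepsilon$ and $\delta$, but not on $n$. Put $\hat G=G_{\psi(\mathbb P_n)}$, with support $\hat Z$ and gradient function $d$. Let $W$ be the first Wasserstein distance. We claim that
$$\ell_n(\hat G)-\ell_n(G)\ge c\,n\,W(G,\hat G)^2,\qquad G\in\mathcal G_{K_1+L}.\tag{12}$$

For non-anchored $G$, this follows from (11). For anchored $G$, write
$$n^{-1}\{\ell_n(\hat G)-\ell_n(G)\}=-\int d\,dG+\mathbb P_n\,\chi(F_G/F_{\hat G}-1),$$
where $\chi(t)=t-\log(1+t)\ge0$. By (4), the first term is at least $cs^2$, where $s^2=\int\operatorname{dist}(\cdot,\hat Z)^2\,dG$.

Let $G^\circ$ be obtained by moving each atom of $G$ to a nearest point of $\hat Z$. On a bounded set of responses,
$$\chi(F_G/F_{\hat G}-1)\ge c(F_G-F_{\hat G})^2,\qquad |F_G-F_{G^\circ}|\le Cs.$$
If that set is large enough, the empirical Gram matrix on it of the densities indexed by $\hat Z$ is uniformly positive definite. The second term is therefore at least
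$$\max\{0,\ cW(G^\circ,\hat G)^2-Cs^2\}.$$
Together with $W(G,\hat G)\le s+W(G^\circ,\hat G)$, these bounds prove (12).

*Step 5: part (3).* Fix $K_1\le K\le K_1+L$ and write $\lambda=\lambda_n$. Represent $\hat G$ with $K$ states by duplication. In the free version, replace each $\pi_k$ by $(1-1/n)\pi_k+1/(nK)$. The resulting parameter $\Psi^\circ$ satisfies
$$\tilde\ell_n(\Psi^\circ)\ge\ell_n(\hat G)-n(K_1-1)\bar p_\lambda-O(\log n).$$

Take any $\Psi$ with $\tilde\ell_n(\Psi)\ge\tilde\ell_n(\Psi^\circ)$, and let $G$ be its mixing measure. Its likelihood deficit is $o(n)$, so it is anchored by (11).

Cut its ordered list of coefficients at every step longer than $a\lambda$. Let $K'$ be the number of resulting runs, and let $\Delta$ be the total length of the steps within runs. Each run has diameter $O(\lambda)$ and thus meets at most one nominal ball. Hence $K'\ge K_1$. Comparison with $\Psi^\circ$ gives
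$$\{\ell_n(\hat G)-\ell_n(G)\}+n(K'-K_1)\bar p_\lambda+n\lambda\Delta/2\le O(\log n).$$
All three terms are nonnegative. Since $n\lambda^2/\log n\to\infty$, we conclude from (12) that
$$K'=K_1,\qquad \Delta=o(\lambda),\qquad W(G,\hat G)=o(\lambda).$$

Replace every coefficient vector by the first one in its run, and keep $\pi$ and $P$. Let $G^\flat$ be the new mixing measure and $d^\flat$ its gradient function. The penalty on $\pi$ is unchanged, while the fusion penalty falls by at least $n\lambda\Delta/2$. By (2),
$$\ell_n(G)-\ell_n(G^\flat)\le n\int d^\flat\,d(G-G^\flat).$$

By Appendix A, $\|\nabla(d^\flat-d)\|_\infty\le CW(G^\flat,\hat G)$. By Lemma 2, $d$ is the sum of a null function and a function whose gradient is at most $C\operatorname{dist}(\cdot,\hat Z)$. Couple $G$ and $G^\flat$ through the same hidden path. This gives
$$\ell_n(G)-\ell_n(G^\flat)\le Cn\Delta\{W(G,\hat G)+\Delta\}=o(n\lambda)\,\Delta.$$

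Thus merging strictly increases (1) whenever $\Delta>0$. Every maximizer therefore has exactly $K_1$ distinct coefficient vectors.

Finally, a maximizing sequence may be taken to consist of merged parameters. Their $K_1$ distinct vectors stay uniformly separated, so the fusion penalty is constant along the sequence and at its limit points. The rest of (1) is upper semicontinuous on a compact set. Hence a maximizer exists. □

**Proof of Corollary 1.** Consider the free version with $L\ge T$. For $K<K_0$, Theorem 1 gives
$$n^{-1}(\ell_{n,K+L}-\ell_{n,K})\to D_K-D_{K+L}>0.$$
The functions $\log(F_G/f_0)$, $G\in\mathcal G_{K_0+L}$, are Lipschitz in $\Psi$ with a square-integrable constant. They therefore form a Donsker class [17, Example 19.7], and
$$\ell_{n,K_0+L}-\ell_{n,K_0}\le\ell_{n,K_0+L}-\ell_n(G_0)=O_p(\sqrt n).$$
Hence $\tilde K_n(L)\to K_0$ in probability. In the remaining cases, Theorem 2(2) gives $\tilde K_n(L)\le K_1<K_0$ for all large $n$, almost surely, on a nonempty open set. □
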